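# Only Reachable Shattered Sets Count: A VC Dimension for Samplable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

How many examples does learning take when the data come from an efficient process? The VC dimension can overestimate this number exponentially, and Blanc, Koch, Lange, Strassle and Tan asked what should replace it. We answer their question. Let $\mathrm{VC}_{s,\varepsilon}$ be the size of the largest shattered set $S$ such that some sampling circuit with $s$ gates outputs each point of $S$ with probability at least $\varepsilon/|S|$. We prove that the sample complexity of learning under such circuits is $\mathrm{VC}_{s,\varepsilon}/\varepsilon$, up to powers of $\log(1/\varepsilon)$, a constant factor in $\varepsilon$, and a polynomial change in $s$. The same dimension determines the agnostic sample complexity. It follows that a class is learnable from polynomially many samplable examples if and only if the sets it shatters all evade efficient samplers. The proof is unconditional and rests on a derandomization of Haussler's packing lemma.

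## 1 Introduction

The sample complexity of PAC learning is governed by the VC dimension (Vapnik & Chervonenkis, 1971; Blumer et al., 1989). The lower bound places the data distribution on a largest shattered set, however hard that set is to generate. In *samplable* PAC learning (Blum et al., 1993), the learner only has to succeed on distributions produced by small circuits.

Blanc et al. (2025) showed that this restriction matters. They constructed exponentially large *evasive* sets, which a small circuit can hit only by concentrating on a few of their points. The class of all subsets of such a set has exponential VC dimension, yet memorization learns it under every samplable distribution. They posed the problem of characterizing sample complexity in this model, by a counterpart of the VC dimension that accounts for the complexity of both the functions and the distribution.

It is not clear that shattering should still be the relevant notion. Under a single fixed distribution, two classes can shatter exactly the same sets while one is trivial to learn and the other needs exponentially many examples. Moreover, the classical arguments that extract a shattered set from a hard learning problem find it inside a random sample. A large random sample is typically evasive, so these arguments produce just the sets that an efficient sampler cannot use.

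**Our Contributions.** We introduce the samplable VC dimension $\mathrm{VC}_{s,\varepsilon}$ and prove the following for classes over $\{0,1\}^n$.

1. Haussler's packing bound holds under every distribution sampled with $s$ gates, with the VC dimension replaced by the samplable VC dimension at size $O(s+n^2\log n)$ (Theorem 5).
2. The dimension gives upper and lower bounds on the realizable and the agnostic sample complexity. After rescaling $s$ and $\varepsilon$, they differ only by powers of $\log(1/\varepsilon)$ (Theorems 6 and 7).
3. Polynomial sample complexity is equivalent to the evasiveness of all shattered sets (Corollary 8). Evasive sets are therefore the only source of a superpolynomial statistical gap between samplable and standard PAC learning.

We begin with a case study of two simpler candidates for the dimension, which fail in opposite directions.

## 2 Case Study: Two Dimensions That Fail

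### 2.1 Problem Definition

Let $C$ be a class of Boolean functions on $\{0,1\}^n$. To exclude trivial cases, assume $\mathrm{VC}(C)\ge2$. Write $\mathrm{dist}_D(f,g)=\Pr_{x\sim D}[f(x)\ne g(x)]$. Logarithms are base 2, and all hidden constants are absolute.

Circuits have NOT gates, AND and OR gates of fan-in two, and free constants. A distribution has *size $s$* if a circuit with at most $s$ gates generates it exactly from uniform bits. We always take $s\ge n\ge4$. Such a circuit reads at most $3s$ input bits, so there are $2^{O(s\log s)}$ size-$s$ distributions.

**Definition 2.1 (Sample Complexity).** $m(s,\varepsilon)$ is the least $m$ for which some learner has the following guarantee. For every $f\in C$ and every size-$s$ distribution $D$, given $m$ independent examples from $D$ labeled by $f$, it outputs $h$ with $\mathrm{dist}_D(h,f)\le\varepsilon$ with probability at least $2/3$.

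The learner may be randomized, its running time is unrestricted, and it is not told $D$. The agnostic complexity $m^{\rm ag}(s,\varepsilon)$ is defined in the same way, with these changes: the marginal on $\{0,1\}^n$ has size $s$, the conditional law of the label is arbitrary, and the error must be within $\varepsilon$ of the best error in $C$.

**Definition 2.2 (Evasive Set; Blanc et al., 2025).** A set $H$ *$(\varepsilon,k)$-evades* size-$s$ distributions if every size-$s$ distribution $D$ admits a set $H^*$ of at most $k$ points with $D(H\setminus H^*)<\varepsilon$.

### 2.2 Shattering the Support of a Sampler

The first candidate is the size of the largest shattered set that is the support of a size-$s$ distribution. It is too small.

**Proposition 1.** *There is a class with $m(n,1/16)>2^n/8$ such that, for every $s$, every shattered support of a size-$s$ distribution has $O(s\log s)$ points.*

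*Proof.* Let $H$ be a uniformly random subset of $\{0,1\}^n$. A support with at least $cs\log s$ points lies in $H$ with probability at most $2^{-cs\log s}$. For a large constant $c$, a union bound over all sizes and distributions shows that some $H$ with $|H|\ge2^{n-1}$ contains no such support. Let $C$ consist of the functions that vanish outside $H$. Its shattered sets are the subsets of $H$.

Choose the target uniformly from $C$ and draw at most $2^n/8$ uniform examples. Each point is unseen with probability at least $7/8$, so the expected fraction of $H$ that is misclassified is at least $7/16$. A random variable in $[0,1]$ with such a mean exceeds $1/8$ with probability at least $5/14>1/3$. In that event the error exceeds $1/16$. ∎

### 2.3 Shattering a Random Sample

The second candidate is the size of the largest independent sample from a size-$s$ distribution that is likely to be shattered. It is too large.

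**Proposition 2.** *There is a class with $m(s,\varepsilon)=\tilde O(s/\varepsilon^2)$ for all $s$ and $\varepsilon$ which, with probability at least $0.99$, shatters the set formed by $2^{\lfloor n/2\rfloor}$ independent uniform draws.*

The class consists of the indicators of all sufficiently evasive sets, together with the constant function 1. The proof is in the Appendix.

### 2.4 Discussion

In the first example a sampler reaches the shattered set often, but cannot stay inside it. In the second, each typical sample is shattered, but no small circuit can return to that particular sample. The dimension should therefore fix one shattered set and ask that a sampler spread a noticeable part of its mass over it.

## 3 The Samplable VC Dimension

**Definition 3.1 (Samplable VC Dimension).** A nonempty set $S$ is *$(s,\varepsilon)$-reachable* if some size-$s$ distribution $D$ satisfies
$$D(x)\ge\varepsilon/|S|\qquad\text{for all }x\in S.$$
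$\mathrm{VC}_{s,\varepsilon}(C)$ is the largest size of an $(s,\varepsilon)$-reachable set shattered by $C$, or 0 if there is none.

We usually omit $C$. The dimension is nondecreasing in $s$ and nonincreasing in $\varepsilon$. Any set of $b$ points can be stored in a lookup table with $2^{\lceil\log b\rceil}$ entries, using $O(nb)$ gates. Hence, for an absolute constant $c$ and every integer $b\ge1$,
$$\min\{\mathrm{VC}(C),b\}\le\mathrm{VC}_{cnb,\,1/2}\le\mathrm{VC}(C).\tag{1}$$
In particular, we recover the VC dimension when $s$ is unrestricted and $\varepsilon\le1/2$.

An *$\eta$-cover* under $D$ is a subset of $C$ that has a member within distance $\eta$ of every concept. Let $N(D,\eta)$ be the least size of such a cover. A maximal family with pairwise distances greater than $\eta$ is an $\eta$-cover. We will also use the estimate $\sum_{i\le v}\binom Mi\le(eM/v)^v$, valid for real $0<v\le M$.

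### 3.1 Reachable Shattered Sets Make Learning Hard

The usual VC lower bound does not apply directly. The sampler may put most of its mass outside the shattered set, and the labels there may reveal the labels inside. We argue through covers instead.

**Lemma 3.** *Let $S$ be shattered. Suppose that weights $0\le w_x\le\min\{D(x),\tau\}$, for $x\in S$, have sum $\mu>0$. Then $N(D,\mu/4)\ge e^{\mu/(8\tau)}$.*

*Proof.* For each $\sigma\in\{0,1\}^S$, fix $f_\sigma\in C$ that agrees with $\sigma$ on $S$. For any function $h$,
$$\mathrm{dist}_D(h,f_\sigma)\ge\sum_{x\in S}w_x\mathbf 1[h(x)\ne\sigma_x].$$
For uniform $\sigma$ the sum has mean $\mu/2$, and $\sum_xw_x^2\le\tau\mu$. By Hoeffding's inequality, it is at most $\mu/4$ with probability at most $e^{-\mu/(8\tau)}$. Each member of a cover thus accounts for at most this fraction of the labelings. ∎

**Lemma 4.** *Let $2^{-n}\le\varepsilon\le1/16$, $L=\log(1/\varepsilon)$ and $m=m(3s,\varepsilon)$. Then $m>1/(8\varepsilon)$, and every size-$s$ distribution $D$ satisfies*
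$$\log N(D,2\varepsilon)\le3L+12\varepsilon mL^2.$$
*Both conclusions remain true if the learner is told the distribution.*

*Proof.* Take a shattered pair $\{a,b\}$. Give $b$ a probability in $(\varepsilon,2\varepsilon]$ that is a power of two, and give $a$ the rest. This distribution has size at most $3s$. With at most $1/(8\varepsilon)$ examples, $b$ is unseen with probability at least $3/4$. Of two concepts that agree at $a$ and differ at $b$, one therefore makes the learner fail with probability at least $3/8$. This proves the first claim.

For $0\le j\le J=\lfloor L\rfloor$, put $\eta_j=2^j\varepsilon$. Let $D_j$ draw from $D$ with probability $2^{-j}$ and output $0^n$ otherwise. It has size at most $s+j+n\le3s$. Error $\varepsilon$ under $D_j$ implies error at most $\eta_j$ under $D$.

Measure distances under $D$. Let $F\subseteq C$ lie within distance $4\eta_j$ of some $g\in C$ and have pairwise distances greater than $2\eta_j$. Draw $m$ points from $D_j$, along with the learner's coins. Call $f\in F$ *good* if

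- on the labels of $f$, the learner's output is within $\eta_j$ of $f$; and
- at most $12\varepsilon m$ sample positions hold a point $x\ne0^n$ with $f(x)\ne g(x)$.

The expected number of such positions is at most $4\varepsilon m$, so each $f$ is good with probability at least $1/3$. Fix points and coins for which at least a third of $F$ is good.

Distinct good concepts label the sample differently, since no output is within $\eta_j$ of both. Each of these labelings is determined by $f(0^n)$ and a set of at most $12\varepsilon m$ positions. Therefore
$$|F|\le6\left(\frac e{12\varepsilon}\right)^{12\varepsilon m}\le6\,\varepsilon^{-12\varepsilon m}.$$
Taking $F$ maximal, this many balls of radius $2\eta_j$ cover any ball in $C$ of radius $2\eta_{j+1}$. One ball of radius $2\eta_J>1$ covers $C$. Multiplying over $j=J-1,\dots,0$ gives the bound. ∎

### 3.2 Large Covers Force Reachable Shattered Sets

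We now prove the converse of Lemma 3, which is the main step. It uses two published results.

**One-inclusion prediction** (Haussler et al., 1994; Haussler, 1995). Let $P$ be finite and let $\Phi\subseteq\{0,1\}^P$ have VC dimension at most $v$. There is a deterministic rule that guesses $\phi(p)$ from $p$ and $\phi|_{P\setminus\{p\}}$, and that for each $\phi\in\Phi$ is wrong for at most $v$ indices $p$.

**Linear-size hashing** (Ishai et al., 2008). For every $r$ there is a pairwise independent family of functions $\{0,1\}^r\to\{0,1\}^r$, with uniform marginals, whose members have circuits of size $O(r)$.

**Theorem 5.** *There is $s'=O(s+n^2\log n)$ such that every size-$s$ distribution $D$ and every $2^{-n}/36\le\alpha\le1/4$ satisfy*
$$N(D,9\alpha)\le2\,(e/\alpha)^{2d+2},\qquad\text{where }d=\mathrm{VC}_{s',\alpha}.$$

The idea is to run the sampler many times on correlated coins, read from one short table according to the design of Nisan & Wigderson (1994). The resulting sample has a small circuit, so its shattered subsets are controlled by $d$. The one-inclusion rule then predicts a concept from its values on a small set $Q$. We show that $Q$ also has a small sampler, so $d$ bounds the number of possible predictors.

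*Proof.* **Step 1: shortening the coins.** Let $\ell$ be the least power of two that is at least $3n+9$. Run the sampler for $D$ on $2^\ell$ pairwise independent coin strings, obtained by hashing the elements of $\{0,1\}^\ell$. By Chebyshev's variance computation and Cauchy–Schwarz, the expected total variation distance between $D$ and the empirical distribution of the outputs is at most
$$\frac12\sum_x\sqrt{D(x)2^{-\ell}}\le\frac12\,2^{(n-\ell)/2}\le\alpha.$$
Fixing a suitable hash function gives a circuit $G:\{0,1\}^\ell\to\{0,1\}^n$ of size $O(s)$ whose output distribution $D'$ is within $\alpha$ of $D$.

Let $k$ be the least power of two such that $v:=2\alpha k\ge d+1$. Then $v<2d+2$. Since $d\le2^n$, we also have $\log k=O(n)$, with a constant that does not depend on $s'$. We will use the following observation twice.

> $(*)$ If a size-$s'$ distribution gives every point of a set $Q$ probability at least $1/(2k)$, then $|Q|\le2k$ and every shattered subset of $Q$ has fewer than $v$ points.

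Indeed, a shattered $S\subseteq Q$ with $|S|\ge v$ would satisfy $1/(2k)=\alpha/v\ge\alpha/|S|$. It would be $(s',\alpha)$-reachable and larger than $d$.

**Step 2: a sample with a small circuit.** Let $\mathbb F$ be the field of order $q=2\ell$. Index the inputs of $G$ by an additive subgroup $A\subset\mathbb F$ of order $\ell$. Write $k=|V|q^t$, where $t\ge0$ and $V$ is a proper additive subgroup of $\mathbb F$. Let $P$ be the set of polynomials in $\mathbb F[\xi]$ of degree at most $t$ whose coefficient of $\xi^t$ lies in $V$. It is an additive group of order $k$.

For a table $y:A\times\mathbb F\to\{0,1\}$ and $p\in P$, define
$$x_p(y)=G\big((y(a,p(a)))_{a\in A}\big).$$
Hardwire $y$ and sample $x_p(y)$ for uniform $p$. Each of the $\ell$ inputs of $G$ requires $O(t+1)$ field operations, of $O(\log^2q)$ gates each, and one lookup of $O(q)$ gates. Since $t+1=O(n/\log n)$, the total size is $O(s+n^2\log n)$. We take $s'$ at least this large.

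By $(*)$, the class $\{(f(x_p(y)))_{p\in P}:f\in C\}$ has VC dimension less than $v$. (The indices of a shattered set necessarily correspond to distinct points.) For each $y$, fix a one-inclusion rule $R_y$ for this class.

**Step 3: predicting from a fixed set.** Given $p$, $y$ and $z\in\{0,1\}^A$, let $y^z$ be the table obtained by replacing $y(a,p(a))$ with $z_a$ for every $a\in A$. Then $x_p(y^z)=G(z)$. Define
$$Q(p,y)=\{x_{p'}(y^z):p'\in P\setminus\{p\},\ z\in\{0,1\}^A\},$$
$$h_{p,y,f}(z)=R_{y^z}\Big(p,\big(f(x_{p'}(y^z))\big)_{p'\ne p}\Big).$$
The function $h_{p,y,f}$ depends on $f$ only through its restriction to $Q(p,y)$. If $p,y,z$ are independent and uniform, then $y^z$ is uniform and independent of $p$. Thus every $f\in C$ satisfies
$$\Pr_{p,y,z}\big[h_{p,y,f}(z)\ne f(G(z))\big]\le v/k=2\alpha.\tag{2}$$

**Step 4: sampling that set.** Hardwire $p$ and $y$, and consider the following sampler.

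1. Choose $u\in\{0,\dots,t\}$ by counting the leading ones among $t$ random bits. Each value $u$ has probability at least $2^{-u-1}$.
2. Choose $a_1,\dots,a_u\in A$ independently and uniformly. Let $z$ be the indicator of $\{a_1,\dots,a_u\}$.
3. Choose $g$ uniformly among the $k/q^u$ polynomials of degree at most $t-u$ whose coefficient of $\xi^{t-u}$ lies in $V$.
4. Output $x_{p'}(y^z)$, where $p'=p+g\prod_{i=1}^u(\xi-a_i)$.

For each $a\in A$, the circuit evaluates $g(a)$ by Horner's rule and computes $\prod_i(a-a_i)$, skipping unused steps according to $u$. The bit $z_a$ is 1 exactly when this product vanishes. The corresponding input of $G$ is $z_a$ if $p'(a)=p(a)$, and $y(a,p'(a))$ otherwise. The size is again $O(s+n^2\log n)$, and we take $s'$ large enough for this circuit too.

Now consider any point $x_{p'}(y^z)$ of $Q(p,y)$. It depends only on those $z_a$ for which $a$ is a root of the nonzero polynomial $p'-p$. We may therefore assume that $z$ is the indicator of distinct roots $a_1,\dots,a_u$, with $u\le t$. The quotient $(p'-p)/\prod_i(\xi-a_i)$ is one of the allowed polynomials $g$. So the sampler outputs this point with probability at least
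$$2^{-u-1}\cdot\ell^{-u}\cdot\frac{q^u}k=\frac1{2k}.$$
By $(*)$ and the Sauer–Shelah lemma, the number of restrictions of $C$ to $Q(p,y)$ is at most
$$(2ek/v)^v=(e/\alpha)^v.\tag{3}$$

**Step 5: counting.** Let $F\subseteq C$ be maximal with pairwise distances greater than $9\alpha$ under $D$. Under $D'$ these distances exceed $8\alpha$. Averaging (2) over $F$ gives a pair $(p,y)$ for which at least half of the concepts $f\in F$ satisfy
$$\Pr_z[h_{p,y,f}(z)\ne f(G(z))]\le4\alpha.$$
Two such concepts cannot agree on $Q(p,y)$: they would share a predictor, and so be within $8\alpha$ under $D'$. By (3), $|F|\le2(e/\alpha)^v$. Since $F$ is a $9\alpha$-cover and $v<2d+2$, the theorem follows. ∎

### 3.3 The Dimension Determines the Sample Complexity

Keep $s'$ as in Theorem 5. By (1), we can fix $s^*=O(ns\log s)$ with $s^*\ge s'$ and
$$\mathrm{VC}_{s^*,1/2}\ge\min\{\mathrm{VC}(C),s\log s\}.\tag{4}$$

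**Theorem 6.** *For $2^{-n}\le\varepsilon\le1/16$,*
$$m(3s,\varepsilon)=\Omega\!\left(\frac{\mathrm{VC}_{s,8\varepsilon}}{\varepsilon\log^2(1/\varepsilon)}\right),\qquad m(s,\varepsilon)=O\!\left(\frac{\mathrm{VC}_{s^*,\varepsilon/36}\,\log(1/\varepsilon)}\varepsilon\right).$$
*In terms of the smaller size $s'$, we also have*
$$m(s,\varepsilon)=O\!\left(\frac{\mathrm{VC}_{s',\varepsilon/36}\,\log(1/\varepsilon)+s\log s}\varepsilon\right).\tag{5}$$
*The upper bounds are attained by proper learners, whose output lies in $C$.*

*Proof.* For the lower bound, let $S$ and $D$ witness $d=\mathrm{VC}_{s,8\varepsilon}$. Lemma 3 with $w_x=\tau=8\varepsilon/d$ gives $N(D,2\varepsilon)\ge e^{d/8}$. The two parts of Lemma 4 then give $d=O(\varepsilon\,m(3s,\varepsilon)\log^2(1/\varepsilon))$.

For the upper bounds, choose a smallest $\varepsilon/4$-cover for every size-$s$ distribution, and let $\mathcal H\subseteq C$ be the union of these covers. By Theorem 5,
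$$\log|\mathcal H|=O\big(\mathrm{VC}_{s',\varepsilon/36}\log(1/\varepsilon)+s\log s\big).$$
The learner returns a member of $\mathcal H$ with the least empirical error on its $m$ examples.

Some member has true error at most $\varepsilon/4$. By the Chernoff bound, its empirical error exceeds $\varepsilon/2$ with probability at most $e^{-\varepsilon m/12}$. A member with true error above $\varepsilon$ has empirical error at most $\varepsilon/2$ with probability at most $e^{-\varepsilon m/8}$. A union bound proves (5).

If $\mathrm{VC}(C)\ge s\log s$, then (4) absorbs the additive term in (5) into $\mathrm{VC}_{s^*,\varepsilon/36}$. Otherwise (4) gives $\mathrm{VC}_{s^*,\varepsilon/36}=\mathrm{VC}(C)$. In that case any consistent proper learner succeeds with $O(\mathrm{VC}(C)\log(1/\varepsilon)/\varepsilon)$ examples (Blumer et al., 1989). ∎

In agnostic learning all scales above $\varepsilon$ contribute. Define
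$$W(s,\varepsilon)=\sup_{\varepsilon\le\eta\le1}\eta\cdot\mathrm{VC}_{s,\eta}.$$

**Theorem 7.** *For $2^{-n}\le\varepsilon\le1/16$,*
$$\Omega\!\left(\frac{W(s,16\varepsilon)}{\varepsilon^2}\right)\le m^{\rm ag}(s,\varepsilon)\le O\!\left(\frac{W(s^*,\varepsilon/36)\log^3(1/\varepsilon)}{\varepsilon^2}\right).$$
*The upper bound is attained by a proper learner.*

The lower bound puts slightly biased labels on a reachable shattered set. The upper bound chains the covers of Theorem 5 across scales. The full proof is in the Appendix.

At the level of polynomial learnability, the characterization is exact.

**Corollary 8.** *For a sequence of classes $C_n$ over $\{0,1\}^n$, the following are equivalent. Each bound is required for all $s\ge n$ and $0<\varepsilon<1$.*

1. *$m(s,\varepsilon)\le\mathrm{poly}(s,1/\varepsilon)$.*
2. *For one polynomial $k$, every set shattered by $C_n$ $(\varepsilon,k(s,1/\varepsilon))$-evades size-$s$ distributions.*
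3. *$\mathrm{VC}_{s,\varepsilon}(C_n)\le\mathrm{poly}(s,1/\varepsilon)$.*
4. *$m^{\rm ag}(s,\varepsilon)\le\mathrm{poly}(s,1/\varepsilon)$, with a proper learner.*

*Proof.* When $\varepsilon<8\cdot2^{-n}$, the domain has fewer than $8/\varepsilon$ points and all four bounds hold for every class. By monotonicity it remains to treat $8\cdot2^{-n}\le\varepsilon\le1/16$.

(1 ⇒ 2) Suppose that a shattered set fails to $(\varepsilon,k)$-evade a size-$s$ distribution $D$. After its $k$ heaviest points are removed, the rest has mass at least $\varepsilon$, and each remaining point has mass at most $1/k$. Lemma 3 gives $N(D,\varepsilon/4)\ge e^{\varepsilon k/8}$. Lemma 4, applied with error $\varepsilon/8$, now bounds $k$ by a fixed polynomial in $s$ and $1/\varepsilon$.

(2 ⇒ 3) Let $S$ be shattered and $(s,\varepsilon)$-reachable. Removing at most $|S|/2$ points leaves mass at least $\varepsilon/2$ under the distribution that reaches it. Hence $|S|<2k(s,2/\varepsilon)$.

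(3 ⇒ 4) follows from Theorem 7, and (4 ⇒ 1) is immediate. ∎

## 4 Related Work

Blum et al. (1993) introduced learning under samplable distributions. The closest work is that of Blanc et al. (2025), from which we take the model, the notion of an evasive set, and the question. They proved that a class supported on one evasive set is learnable. Corollary 8 extends this to arbitrary classes whose shattered sets are all evasive, and shows that the condition is necessary. Proposition 1 is a variant of their construction. Reachability is a form of the domination relation of Levin (1986). Recent work on sequential prediction also restricts the process that generates the data (Blanchard et al., 2026; Voitovych et al., 2026).

For one fixed distribution, Benedek & Itai (1991) characterized learnability by covers. Lemma 4 refines their counting argument, and our learner applies theirs to a union of covers. These steps alone describe samplable learning through covering numbers. Theorem 5 is what turns that description into a shattering dimension. For general families of distributions, bounded covering numbers do not suffice for learning (Dudley et al., 1994), and broad kinds of dimensions cannot characterize learnability (Lechner & Ben-David, 2024).

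Bounds on covers in terms of shattering go back to Dudley (1978), Haussler (1995) and Mendelson & Vershynin (2003), whose proofs sample coordinates at random. We follow Haussler in combining one-inclusion prediction with a count of restrictions.

The table construction and the reconstruction in Steps 2 and 3 are those of Nisan & Wigderson (1994), used information-theoretically as by Trevisan (2001). The bound $|Q|=O(k)$ reflects the weak design property (Raz et al., 2002), which Hartman & Raz (2003) established for polynomials. Step 4 turns that count into a small sampler, so that the dimension can be applied to $Q$ itself. Reconstruction has also been used to obtain fast learning algorithms (Carmosino et al., 2016), including under samplable distributions (Binnendyk et al., 2022; Goldberg & Kabanets, 2023). Those results concern running time for classes whose VC dimension is already polynomial.

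## 5 Discussion

Learning from efficiently generated data is statistically hard exactly when an efficient sampler can reach a large shattered set. We close with some consequences and limits of this statement.

**Would shattering suffice for any family of distributions?** No. Order the domain and let $j=2^{\lfloor n/2\rfloor}$. Consider the class of sets with at most $2j$ points, and the class of unions of at most $j$ intervals. Both shatter exactly the sets of size at most $2j$. Under the uniform distribution, at small constant error and for large $n$, the first needs no examples and the second needs $\Omega(j)$. Our proof depends on the fact that an efficient sampler stays efficient when a small circuit supplies its coins.

**Must the dimension depend on $\varepsilon$?** Yes. For small constant $\delta$, Blanc et al. (2025, Lemmas 2.5 and 2.7) give a set of density at least $\delta$ whose subsets can be learned to error $O(\delta)$ from $\tilde O(s)$ examples. By the argument of Proposition 1, error $\delta/8$ requires more than $2^n/8$ examples.

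**Does it help to know the distribution?** Only within the slack of Theorem 6, since the lower bound holds for learners that are told the distribution. The same limit therefore applies to any use of unlabeled data.

**Can the learner be any empirical risk minimizer?** No. In Proposition 2, take the constant target 1 and the uniform distribution. Even for exponentially large samples, the indicator of the sample is usually a consistent member of the class, and its error is close to 1. Restricting the minimization to a suitable subclass is essential.

**What remains open?** We have not determined the best powers of $\log(1/\varepsilon)$, or whether the term $s\log s$ can be dropped from (5) without enlarging $s'$. Our results also concern sample size only. They give no bound on the running time of the learner.

## References

Benedek, G. M. and Itai, A. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 1991.

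Binnendyk, E., Carmosino, M., Kolokolova, A., Ramyaa, R., and Sabin, M. Learning with distributional inverters. *ALT*, 2022.

Blanc, G., Koch, C., Lange, J., Strassle, C., and Tan, L.-Y. Samplability makes learning easier. arXiv:2512.01276, 2025.

Blanchard, M., Shetty, A., and Rakhlin, A. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.

Blum, A., Furst, M., Kearns, M., and Lipton, R. J. Cryptographic primitives based on hard learning problems. *CRYPTO*, 1993.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

Carmosino, M., Impagliazzo, R., Kabanets, V., and Kolokolova, A. Learning algorithms from natural proofs. *CCC*, 2016.

Dudley, R. M. Central limit theorems for empirical measures. *Annals of Probability*, 1978.

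Dudley, R. M., Kulkarni, S. R., Richardson, T., and Zeitouni, O. A metric entropy bound is not sufficient for learnability. *IEEE Transactions on Information Theory*, 1994.

Goldberg, H. and Kabanets, V. Improved learning from Kolmogorov complexity. *CCC*, 2023.

Hartman, T. and Raz, R. On the distribution of the number of roots of polynomials and explicit weak designs. *Random Structures & Algorithms*, 2003.

Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 1995.

Haussler, D., Littlestone, N., and Warmuth, M. K. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.

Ishai, Y., Kushilevitz, E., Ostrovsky, R., and Sahai, A. Cryptography with constant computational overhead. *STOC*, 2008.

Lechner, T. and Ben-David, S. Inherent limitations of dimensions for characterizing learnability of distribution classes. *COLT*, 2024.

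Levin, L. A. Average case complete problems. *SIAM Journal on Computing*, 1986.

Mendelson, S. and Vershynin, R. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 2003.

Nisan, N. and Wigderson, A. Hardness vs randomness. *Journal of Computer and System Sciences*, 1994.

Raz, R., Reingold, O., and Vadhan, S. Extracting all the randomness and reducing the error in Trevisan's extractors. *Journal of Computer and System Sciences*, 2002.

Trevisan, L. Extractors and pseudorandom generators. *Journal of the ACM*, 2001.

Vapnik, V. N. and Chervonenkis, A. Ya. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.

Voitovych, S., Shetty, A., Golowich, N., and Rakhlin, A. Learning with simulators: No regret in a computationally bounded world. arXiv:2606.13576, 2026.

## Appendix

### Proof of Proposition 2

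Let $c\ge6$ be a large constant and put $\tau(s,i)=4^{-i}/(cs\log s)$. Call $H$ *thin* if the following holds for all integers $s\ge n$ and $i\ge1$ and all size-$s$ distributions $D$: the points $x\in H$ with $D(x)\le\tau(s,i)$ have total mass at most $2^{-i}$. Let $C$ consist of the indicators of thin sets and the constant function 1. Subsets of thin sets are thin, so every thin set is shattered.

**A random sample is thin.** Draw $x_1,\dots,x_M$ uniformly, with $M\le2^{n/2}$. Fix $s$, $i$ and $D$, write $\tau=\tau(s,i)$, and set
$$Z=\sum_{j=1}^MD(x_j)\mathbf 1[D(x_j)\le\tau].$$
It suffices to show $Z\le2^{-i}$. The summands are independent and lie in $[0,\tau]$, and $\mathbb EZ\le2^{-n/2}$.

If $2^{-i}<6\cdot2^{-n/2}$, then $Z\le M\tau\le2^{-i}$ always. Otherwise $2^{-i}\ge6\,\mathbb EZ$, and the Chernoff bound gives
$$\Pr[Z>2^{-i}]\le2^{-2^{-i}/\tau}=2^{-2^ics\log s}.$$
For large $c$, the sum of these bounds over all $s$, $i$ and $D$ is below $0.01$.

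**The class is learnable.** Take $i=\lceil\log(1/\varepsilon)\rceil$ and $\tau=\tau(s,i)$. Draw $O(\tau^{-1}\log\tau^{-1})=\tilde O(s/\varepsilon^2)$ examples. If all labels are 1, output the constant function 1. Otherwise output the indicator of the positive examples.

With probability at least $2/3$, two events both occur. First, the sample contains every point of mass greater than $\tau$. Second, it contains a negative example if the negative points have total mass greater than $\varepsilon$. If all labels are 1, the second event bounds the error by $\varepsilon$. Otherwise the target is the indicator of a thin set, and the first event bounds the error by $2^{-i}\le\varepsilon$. ∎

### Proof of Theorem 7

**Lower bound.** Fix $16\varepsilon\le\eta\le1$, and let $S$ and $D$ witness $d=\mathrm{VC}_{s,\eta}$. For $x\in S$ put
$$\gamma_x=\frac{4\varepsilon}{d\,D(x)}\le\frac{4\varepsilon}\eta\le\frac14.$$
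Given $\sigma\in\{0,1\}^S$, label $x\in S$ by $\sigma_x$ with probability $1/2+\gamma_x$. Label all other points by fair coins. A concept that agrees with $\sigma$ on $S$ is Bayes optimal. A hypothesis that disagrees with $\sigma$ on a fraction $\Delta$ of $S$ has excess error exactly $8\varepsilon\Delta$.

Flipping $\sigma_x$ changes the law of one example by a Kullback–Leibler divergence of at most
$$16D(x)\gamma_x^2\le\frac{256\varepsilon^2}{\eta d}.$$
Suppose that $m\le\eta d/(8192\varepsilon^2)$. By Pinsker's inequality, the flip changes the law of $m$ examples by at most $1/8$ in total variation. For uniform $\sigma$, every learner therefore has $\mathbb E\Delta\ge7/16$, and so $\Pr[\Delta>1/8]\ge5/14>1/3$. Hence the learner fails for some $\sigma$. Taking the supremum over $\eta$ proves the bound.

**Upper bound.** Write $L=\log(1/\varepsilon)$ and $W=W(s^*,\varepsilon/36)$. By (4), $W\ge1$. If $\mathrm{VC}(C)<s\log s$, then $W\ge\mathrm{VC}(C)/2$, and the classical bound for empirical risk minimization over $C$ suffices. So assume $\mathrm{VC}(C)\ge s\log s$.

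Put $\eta_j=2^{-j}$, and choose $J$ with $\varepsilon/4<\eta_J\le\varepsilon/2$. Let $\mathcal H_0=\{h_0\}$ for any $h_0\in C$. For $1\le j\le J$, let $\mathcal H_j$ be the union, over all size-$s$ distributions, of a smallest $\eta_j$-cover. The learner minimizes empirical error over $\mathcal H_J$.

Set $\lambda_j=\ln(6J|\mathcal H_j|)$. Theorem 5 and (4) give $\lambda_j=O(L\cdot\mathrm{VC}_{s^*,\eta_j/9})$, and therefore
$$\eta_j\lambda_j=O(LW).$$

Assign to each $h\in\mathcal H_j$ a parent in $\mathcal H_{j-1}$ within distance $\eta_{j-1}$ under the true marginal. The difference between the losses of $h$ and its parent lies in $[-1,1]$ and has second moment at most $2\eta_j$. By Bernstein's inequality and a union bound, with probability at least $2/3$ the empirical mean of every such difference, at every level $j$, is within
$$O\!\left(\sqrt{\frac{\eta_j\lambda_j}m}+\frac{\lambda_j}m\right)=O\!\left(\sqrt{\frac{LW}m}+\frac{LW}{\varepsilon m}\right)$$
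of its expectation. When $m$ is a large constant multiple of $WL^3/\varepsilon^2$, this is at most $\varepsilon/(4J)$.

Summing along the chain of parents, the difference between the errors of any $h\in\mathcal H_J$ and $h_0$ is estimated within $\varepsilon/4$. The empirical minimizer is thus within $\varepsilon/2$ of the best member of $\mathcal H_J$. That member is within $\eta_J\le\varepsilon/2$ of the best concept in $C$. ∎
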